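# On Over-Clustering under Independent Errors in Bayesian Functional Clustering: A Short Proof and an Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Dirichlet process mixture that treats correlated functional noise as independent can be far more likely to open a new cluster than the correctly specified mixture. Iwashige, Wakayama, Sugasawa and Hashimoto (2025) formalized this by stating that the ratio of the two probabilities diverges with the number of grid points. We prove their theorem using two chi-square variables, a first-moment bound and a trace estimate. Their trace condition is not needed, and their determinant condition is weakened. Their eigenvalue assumption has to be read as decay of the eigenvalue sequences: if it is imposed only on the smallest eigenvalues, the statement is false. To cover every case in which the conclusion holds, we also give a short proof of a necessary and sufficient condition for arbitrary covariance matrices.

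**Key words**: Dirichlet process; functional clustering; likelihood ratio; model misspecification

## 1 Introduction

Mixtures based on the Dirichlet process (Ferguson, 1973) allow curves to be grouped without fixing the number of groups in advance. The inferred number can, however, be unreliable. Miller and Harrison (2013, 2014) proved inconsistency as the sample size grows. Chandra et al. (2023) fixed the sample size, let the dimension grow, and found conditions under which the posterior partition degenerates.

For functional data, Iwashige et al. (2025), henceforth IWSH, traced over-clustering to the working assumption of independent errors. Their main result, Theorem 1, compares the probabilities that a Gibbs update opens a new cluster under the working and true error covariances. Its proof splits the observation into signal and noise, expands a quadratic form into three terms, and controls them by whitening and by the Hanson–Wright and Chebyshev inequalities. The same calculation is then invoked for the working model. Lee et al. (2026) and Xian (2026) have since developed clustering methods with correlated errors, but we know of no other proof of the theorem.

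We make two contributions. First, we show that neither expansion is necessary. Under the true model, the unexpanded quadratic form is exactly chi-square. Under the working model, a one-sided bound suffices and applies to all clusters at once. The companion theorem of IWSH on dependent errors also admits a short proof. Second, we characterize divergence of the ratio without any spectral assumption, which resolves an ambiguity in the original statement.

Section 2 fixes the model, and Section 3 states the two theorems. Section 4 treats arbitrary covariances, and Section 5 concludes. Proofs are in the Supplementary Materials. The proof of the main theorem comes first there and uses none of the other results.

## 2 Bayesian Functional Clustering

Suppose that $n$ curves are recorded at $m$ points of a compact set $\mathcal X\subset\mathbb R$. The cluster means are independent $\mathcal N(0,C_\theta)$ vectors and the errors are $\mathcal N(0,C_y)$. The labels follow a Chinese restaurant process with fixed parameter $\alpha>0$. The *assumed model* uses $C_{y'}$ in place of $C_y$, and the *independent-error model* takes $C_{y'}=\sigma^2I_m$ with $\sigma^2>0$ fixed. All covariance matrices are $m\times m$ and positive definite. We write $\Sigma=C_y+C_\theta$ and let $\phi(\cdot\mid\mu,C)$ be the $\mathcal N(\mu,C)$ density.

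Consider the update of the label $z_i$ of the curve $y=y_i$. The other labels $z_{-i}$ are arbitrary. They define $K$ clusters with means $\theta_1,\dots,\theta_K$ and sizes $n_k\ge1$, where $\sum_kn_k=n-1$. Under the true model, the update gives weight $n_k\phi(y\mid\theta_k,C_y)$ to cluster $k$ and weight $\alpha\phi(y\mid0,\Sigma)$ to a new cluster. Put

$$
W_k=\frac{\phi(y\mid\theta_k,C_y)}{\phi(y\mid0,\Sigma)},\qquad
W_k^*=\frac{\phi(y\mid\theta_k,C_{y'})}{\phi(y\mid0,C_{y'}+C_\theta)}.
$$

As in IWSH, the ratio of the assumed to the true probability of a new cluster is

$$
R=\frac{\mathrm{pr}^*(z_i=K+1\mid z_{-i},\theta_{1:K},y_{1:n})}{\mathrm{pr}^{\rm true}(z_i=K+1\mid z_{-i},\theta_{1:K},y_{1:n})}
=\frac{\alpha+\sum_kn_kW_k}{\alpha+\sum_kn_kW_k^*}.\tag{1}
$$

We take $y$ to be generated from one of the existing clusters, which we number first:

$$
y=\theta_1+\xi,\qquad \xi\sim\mathcal N(0,C_y)\ \text{ independent of }\theta_{1:K}.\tag{2}
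$$

The proofs in IWSH use this representation for every $k$, whereas we need it for only one. It cannot be dropped. Indeed, the denominators of $W_k$ and $W_k^*$ are the prior averages of their numerators, so

$$
E(W_k\mid y)=E(W_k^*\mid y)=1\quad\text{if $\theta_k$ is independent of $y$}.\tag{3}
$$

A curve independent of all existing means would therefore have $E(R)\le1+n/\alpha$.

## 3 Consequences of the Assumed Error Covariance

All limits are taken as $m\to\infty$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_m$. We write $f=\omega(g)$ if $f/g\to\infty$, and $f\gtrsim g$ if $\liminf f/g>0$.

### 3.1 Independent-error model

**Assumption 1** (Eigenvalue decay). *There is a sequence $b_j\to0$, not depending on $m$, such that $\lambda_j(C_y)\le b_j$ and $\lambda_j(C_\theta)\le b_j$ for all $j\le m$.*

IWSH require the two sequences of eigenvalues to vanish, and write this as $\lambda_m(C_y)\to0$ and $\lambda_m(C_\theta)\to0$. They explain the requirement through the spectra of the kernels, and their Proposition 1 illustrates it with $\lambda_j(C_y)=j^{-2\nu-1}$ and $\lambda_j(C_\theta)=j^{-\kappa}$. Assumption 1 covers any two such vanishing sequences, with arbitrary eigenvectors. The notation of IWSH could also be read as constraining only the smallest eigenvalue of each matrix. Section 4 deals with that reading.

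**Assumption 2** (Determinant condition). *$L:=\log(\det\Sigma/\det C_y)=\omega(m^{1/2})$.*

This is weaker than Assumption 2 of IWSH, which asks that, for some $0\le\gamma<1/2$,

$$
L=\omega(m^{1-\gamma}),\qquad
\operatorname{tr}\{(C_\theta+\sigma^2I_m)^{-1}\Sigma\}-\operatorname{tr}C_y=o(m^{1/2}).\tag{4}
$$

**Theorem 1.** *Let $C_{y'}=\sigma^2I_m$ and let Assumptions 1 and 2 hold. For fixed $n$ and any $z_{-i}$, we have $\log R\ge L/2+o_p(L)$. In particular, $R\xrightarrow{p}\infty$.*

The reason is that the true model favors the correct cluster over a new one by a factor of about $e^{L/2}$. The independent-error model favors no cluster by more than $\exp\{O_p(1+\operatorname{tr}C_\theta)\}$. Eigenvalue decay forces $\operatorname{tr}C_\theta=o(L)$, so the first factor dominates.

### 3.2 Dependent-error model

The discrepancy disappears when $C_{y'}$ is close enough to $C_y$.

**Assumption 3** (Spectral closeness). *$\delta:=\|C_y-C_{y'}\|_{\rm op}/\lambda_m(C_y)=o(1/m)$.*

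**Assumption 4** (Sample size). *$n=o(e^m)$.*

**Theorem 2.** *Under Assumptions 3 and 4, $R\xrightarrow{p}1$.*

This contains Theorem 2 of IWSH. Their hypotheses include $\lambda_m(C_y)\gtrsim m^{-\beta}$ and $\|C_y-C_{y'}\|_{\rm op}=o(m^{-1-2\beta})$ for some $\beta>0$, which give $\delta=o(m^{-1-\beta})$.

## 4 Extension: Arbitrary Covariances and an Exact Criterion

We return to $C_{y'}=\sigma^2I_m$ with $n$ fixed, and drop Assumptions 1–4. Define

$$
G=\log\det(I_m+\sigma^{-2}C_\theta),\qquad
T=\operatorname{tr}\{(C_\theta+\sigma^2I_m)^{-1}\Sigma\}-\sigma^{-2}\operatorname{tr}C_y,\qquad
\Delta=L-G-T.
$$

**Theorem 3.** *For arbitrary sequences of positive definite matrices $C_y$ and $C_\theta$, and any $z_{-i}$, we have $R\xrightarrow{p}\infty$ if and only if $L\to\infty$ and $\Delta\to\infty$.*

The argument of IWSH arrives at $2\log(W_1/W_1^*)=\Delta+O_p(m^{1-\gamma})$ and then takes $\Delta$ to be $\omega(m^{1-\gamma})$. Theorem 3 covers every case in which that step is valid, however the assumptions are read.

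One application is to matrices obtained by evaluating fixed kernels on a grid. Their largest eigenvalues typically grow like $m$, so they fall outside Assumption 1.

**Proposition 1.** *Let $C_y$ and $C_\theta$ be the Gram matrices of two fixed continuous covariance functions on arbitrary grids in $\mathcal X$. Then $R\xrightarrow{p}\infty$ if either (i) $L\gtrsim m$, or (ii) $L\to\infty$ and $\operatorname{tr}(C_yC_\theta)\gtrsim m^2$.*

The trace bound in (ii) is automatic when both covariance functions are everywhere positive, since all matrix entries are then bounded away from zero. For Matérn, exponential and Gaussian kernels, $L\to\infty$ is therefore necessary and sufficient.

In contrast, (4) together with decay of the smallest eigenvalues does not suffice. Take $\sigma^2=1$, so that $T$ is the trace expression in (4), and let $C_y=C_\theta=\operatorname{diag}(1,\dots,1,1/m)$. Then $L=m\log2$ and $T\to0$, but $\Delta\to\log2$. The failure persists for continuous kernels.

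**Proposition 2.** *For $\sigma^2=1$, there are continuous covariance functions on $[0,1]$ and nested grids such that $\lambda_m(C_y)\to0$, $\lambda_m(C_\theta)\to0$ and (4) hold, but $R$ does not diverge in probability.*

## 5 Discussion

The main theorem needs only one true weight to be large and all assumed weights to be much smaller. It therefore requires no analysis of the fluctuations of the assumed likelihood, and no trace condition.

Like those of IWSH, our results concern a single Gibbs update with cluster means distributed according to the prior. Divergence of $R$ does not by itself make the assumed probability of a new cluster large. Conclusions about the posterior number of clusters would require a separate argument.

---

# Supplementary Materials

## S1 Proofs

**Proof of Theorem 1.** Write $t=\operatorname{tr}C_\theta$.

*The true weight.* By (2),

$$
2\log W_1=L+y^\top\Sigma^{-1}y-\xi^\top C_y^{-1}\xi=L+O_p(m^{1/2}),\tag{S1}
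$$

because each quadratic form is $\chi^2_m$, with mean $m$ and variance $2m$.

*The assumed weights.* For every $k$,

$$
\begin{aligned}
2\log W_k^*&=\log\det(I_m+\sigma^{-2}C_\theta)+y^\top(C_\theta+\sigma^2I_m)^{-1}y-\sigma^{-2}\|y-\theta_k\|^2\\
&\le\sigma^{-2}\bigl(t+\|y\|^2-\|y-\theta_k\|^2\bigr)\le\sigma^{-2}\bigl(t+2|y^\top\theta_k|\bigr).
\end{aligned}\tag{S2}
$$

By Cauchy–Schwarz, $E|\theta_1^\top\theta_k|\le t$ and $E|\xi^\top\theta_k|\le\{\operatorname{tr}(C_yC_\theta)\}^{1/2}\le(b_1t)^{1/2}$. The right side of (S2) is thus $O_p(1+t)$.

*The trace.* Applying $1-x\le-\log x$ to the eigenvalues of $\Sigma^{-1}C_y$ gives $\operatorname{tr}(\Sigma^{-1}C_\theta)\le L$. In an orthonormal eigenbasis of $\Sigma$, the diagonal entries $a_j\in[0,b_1]$ of $C_\theta$ therefore satisfy $\sum_ja_j/\lambda_j(\Sigma)\le L$. Weyl's inequality (Bhatia, 1997, Theorem III.2.1) gives $\lambda_j(\Sigma)\le\lambda_r(C_y)+\lambda_r(C_\theta)\le2b_r$ for $j\ge2r-1$. Splitting $t=\sum_ja_j$ at $j=2r$ yields

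$$
t\le2rb_1+2b_rL.
$$

Divide by $L$, let $m\to\infty$, and then let $r\to\infty$. This shows that $t=o(L)$.

Finally, (1) gives

$$
\log R\ge\log W_1-\log\max(1,W_1^*,\dots,W_K^*)-\log(\alpha+n)=L/2+o_p(L).\qquad\square
$$

The variable $\log W_1$ is the information density of the Gaussian pair $(\theta_1,y)$. Its representation through chi-square variables is classical; see Huffmann and Mittelbach (2021). IWSH already use the chi-square moments for the second quadratic form in (S1).

**Proof of Theorem 2.** Take $m$ so large that $\delta\le1/4$. Let $A$ be $C_y$ or $\Sigma$, and put $A'=A+C_{y'}-C_y$. Each eigenvalue $\rho$ of $A^{-1/2}A'A^{-1/2}$ lies in $[1-\delta,1+\delta]$, so $|\log\rho|$ and $|\rho^{-1}-1|$ are at most $2\delta$. Hence, for every $u\in\mathbb R^m$,

$$
|\log\phi(u\mid0,A')-\log\phi(u\mid0,A)|\le\delta(m+u^\top A^{-1}u).
$$

Let $d_k=(y-\theta_k)^\top C_y^{-1}(y-\theta_k)-\xi^\top C_y^{-1}\xi$, so that $W_k=W_1e^{-d_k/2}$. Applying the last display to the numerator and denominator of $W_k$ gives

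$$
|\log(W_k^*/W_k)|\le\varepsilon+\delta d_k,\qquad
\varepsilon:=\delta\bigl(2m+y^\top\Sigma^{-1}y+\xi^\top C_y^{-1}\xi\bigr)=o_p(1).
$$

Thus $W_k^*/W_k=1+o_p(1)$ uniformly over the clusters with $d_k\le4m$, which include $k=1$. For every other cluster, both $W_k$ and $W_k^*$ are at most $W_1e^{\varepsilon-m}$. These clusters contribute at most $ne^{\varepsilon-m}W_1=o_p(1)W_1$ to either sum in (1). Hence $R\xrightarrow{p}1$. $\square$

**Proof of Theorem 3.** Put $B=\alpha+\sum_{k\ge2}n_kW_k$ and $B^*=\alpha+\sum_{k\ge2}n_kW_k^*$. Both are at least $\alpha$, and both are $O_p(1)$ by (3). Since $R=(B+n_1W_1)/(B^*+n_1W_1^*)$,

$$
\frac1R\le\frac{B^*}{W_1}+\frac{W_1^*}{W_1},\qquad
R\le\frac B\alpha+\min\Bigl(\frac{nW_1}{\alpha},\frac{W_1}{W_1^*}\Bigr).
$$

So $R$ diverges in probability exactly when both $W_1$ and $W_1/W_1^*$ do.

Let $p$ be the joint density of $(\theta_1,y)$. Then $W_1=p/q_0$ and $W_1/W_1^*=p/q_1$, where

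$$
q_0=\phi(y\mid0,\Sigma)\,\phi(\theta_1\mid0,C_\theta),\qquad
q_1=\phi(y\mid0,\Sigma)\,\bigl\{\phi(\theta_1\mid0,C_\theta)W_1^*\bigr\}.
$$

By Bayes' rule, the factor in braces is the conditional density of $\theta_1$ given $y$ under the assumed model. Hence $p$, $q_0$ and $q_1$ are nondegenerate centered Gaussian densities on $\mathbb R^{2m}$. Taking expectations in the first equalities of (S1) and (S2), which hold for all covariances, gives

$$
E\log(p/q_0)=L/2,\qquad E\log(p/q_1)=\Delta/2.
$$

Lemma S1 completes the proof. $\square$

**Proof of Proposition 1.** The kernels are bounded, so $t=\operatorname{tr}C_\theta=O(m)$. Put $H=C_\theta(C_\theta+\sigma^2I_m)^{-1}$. Then $T=\operatorname{tr}H-\sigma^{-2}\operatorname{tr}(HC_y)$. Also $\operatorname{tr}H\le G$, because $x/(1+x)\le\log(1+x)$, and $H-C_\theta/(\sigma^2+t)$ is positive semidefinite. Therefore

$$
\Delta\ge L+\frac{\operatorname{tr}(C_yC_\theta)}{\sigma^2(\sigma^2+t)}-2G.
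$$

Under (i) or (ii), the sum of the first two terms is $\gtrsim m$. By Theorem 3, it remains to show that $G=o(m)$.

Fix $\varepsilon>0$, and let $\theta(\cdot)$ be the signal process. By uniform continuity of its covariance, $\mathcal X$ splits into finitely many cells, say $r$, such that $E\{\theta(x)-\theta(x')\}^2\le\varepsilon$ within each cell. Let $P$ be the orthogonal projection onto the vectors that are constant on each cell. Then $\operatorname{tr}\{(I_m-P)C_\theta\}=E\|\theta_1-P\theta_1\|^2\le\varepsilon m$. Since $P$ has rank at most $r$, we have $\operatorname{tr}(PC_\theta)\le\sum_{j\le r}\lambda_j(C_\theta)$, and so $\sum_{j>r}\lambda_j(C_\theta)\le\varepsilon m$. It follows that

$$
G\le r\log(1+t/\sigma^2)+\varepsilon m/\sigma^2.
$$

As $\varepsilon$ is arbitrary, $G=o(m)$. $\square$

**Proof of Proposition 2.** Take $x_j=1/j$, and split the indices into consecutive blocks of lengths $p_\ell=\lceil\log(\ell+1)\rceil$, $\ell\ge1$. Let different blocks be independent. On block $\ell$, give the noise and the signal the respective covariances

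$$
p_\ell^{-1}\mathbf 1\mathbf 1^\top+2^{-\ell}I,\qquad p_\ell^{-1}\mathbf 1\mathbf 1^\top+4^{-\ell}I.
$$

Set both processes to zero at $0$ and interpolate linearly between the $x_j$. The variances tend to zero as $x\to0$, so both covariance functions are continuous on $[0,1]^2$.

On the grid $x_1,\dots,x_m$, the matrices $C_y$ and $C_\theta$ commute. Let $(u,v)$ run over their paired eigenvalues. Block $\ell$ supplies one pair $(w+2^{-\ell},w+4^{-\ell})$, where $w\in(0,1]$ is the fraction of the block lying in the grid. Its remaining pairs equal $(2^{-\ell},4^{-\ell})$, so both smallest eigenvalues tend to zero. Moreover,

$$
L=\sum\log\Bigl(1+\frac vu\Bigr),\qquad
L-G=\sum\log\frac{1+v/u}{1+v},\qquad
T=\sum\frac{v(1-u)}{1+v}.
$$

Each complete block adds at least $\log(5/3)$ to $L$, so $L\gtrsim m/\log m$. In the other two sums, each pair from block $\ell$ contributes $O(2^{-\ell})$, apart from at most one pair with $w<1$, which contributes $O(1)$. Since $\sum_\ell p_\ell2^{-\ell}<\infty$, both $L-G$ and $T$ are bounded. Thus (4) holds with $\gamma=1/4$, while $\Delta=O(1)$. By Theorem 3, $R$ does not diverge in probability. $\square$

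## S2 Technical Lemma

The following lemma enters only through Theorem 3. It is a version for sequences of the Gaussian dichotomy of Hájek (1958) and Feldman (1958). The idea of comparing the Hellinger integral with an information divergence is classical; see Shepp (1966).

**Lemma S1.** *For each $m$, let $p$ and $q$ be nondegenerate centered Gaussian densities on a common Euclidean space, and put $D=E_p\log(p/q)$. Then $p/q\to\infty$ in probability under $p$ if and only if $D\to\infty$.*

**Proof.** After a linear change of variables, $q$ is standard normal and $p$ has covariance $\operatorname{diag}(\rho_j)$. Then $2D=\sum_j(\rho_j-1-\log\rho_j)$. Gaussian integration and the inequality $\rho^{-1}-1\ge-\log\rho$ give

$$
\bigl(E_p\sqrt{q/p}\bigr)^{-4}=\prod_j\Bigl(1+\frac{\rho_j+\rho_j^{-1}-2}{4}\Bigr)\ge1+\frac D2.
$$

If $D\to\infty$, Markov's inequality shows that $q/p\to0$ in probability.

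Conversely, the negative part of $\log(p/q)$ is at most $q/p$, which has mean one. Hence $E_p\max\{\log(p/q),0\}\le D+1$. The left side diverges whenever $p/q\to\infty$ in probability. $\square$
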